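# From Interacting Polymers to Provably Optimal Routes on Random Regular Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Routing many paths so as to minimize a nonlinear function of the traffic is hard in the worst case, and typical instances have been studied mainly by the cavity method and by simulation. We analyze the optimum rigorously for $M=O(N/\log N)$ random source-destination pairs on a random regular graph with $N$ nodes and fixed degree. (i) For every concave power cost, and for every nondecreasing concave cost when $M=o(N/\log N)$, one of two routings is asymptotically optimal: shortest paths, or a single hub. (ii) When $M$ is proportional to $N/\log N$, a first-order transition separates the two at the cost exponent $\gamma=1-1.5936\ldots/\log N$. There the mean path length doubles and the fraction of idle nodes jumps to one. (iii) At the same scale and for quadratic cost, we give a variational formula for the optimum and a polynomial-time online algorithm that attains it to any fixed accuracy. We also prove that optimal detours peak at intermediate traffic. For other convex powers the formula is a lower bound, and it is exact under a differentiability condition.

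## Introduction

The cost of running a network is rarely proportional to its traffic. Congestion makes the cost convex, so that routes repel one another. Fixed costs make it concave, so that routes attract. In both cases the best route for one user depends on the routes of all the others.

Yeung, Saad and Wong [1] modelled such routes as interacting polymers and derived a message-passing heuristic. On random regular graphs they identified the traffic scale $N/\log N$, a peak in the optimal path length, and an abrupt change in the number of idle nodes near linear cost. Harfouche, Piccioli and Zdeborová [2] later compared several heuristics on the same ensemble. Neither work proves how close these algorithms come to the optimum.

Rigorous results have been coarser. On general graphs, concave costs admit a logarithmic approximation [3], and constant factors are excluded under a complexity assumption [4]. Quadratic costs admit a factor close to two [5]. On random regular graphs, order $N/\log N$ pairs can be joined by edge-disjoint paths [6], and sharp asymptotics are known for a single Steiner tree in a randomly weighted complete graph [7]. The closest precedent for our concave result is due to Hendricks, Piccione and Tan [8]. They showed that an airline serving symmetric cities, any two of which can be linked directly, should use either one hub or only direct flights. In the plane, Aldous [9] determined the order of the optimal concave cost using hierarchical networks.

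Here we find the optimum to leading order on random regular graphs, at the traffic scale of [1], for both costs studied there: the square root and the square of the traffic. The concave result covers all concave powers. At lower traffic it covers all nondecreasing concave costs, and shows that no system of regional hubs or shared trunks beats the better of two elementary routings. For quadratic cost, the optimum can be approached in polynomial time, even when the pairs arrive one by one. We then locate the transition reported in [1], prove that it is discontinuous, and establish the path-length peak for quadratic cost.

## Model

Let $G$ be a uniformly random $d$-regular graph on $N$ nodes, with $d\ge3$ fixed and $N$ even, and put $b=d-1$. The terminals $s_\nu,t_\nu$, for $\nu=1,\dots,M$, are independent uniform nodes. A *routing* joins each $s_\nu$ to $t_\nu$ by a path. If $I_v$ paths contain node $v$, the cost and mean path length are
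$$E=\sum_v\phi(I_v),\qquad L=\frac1M\sum_v I_v .$$
The function $\phi$ is nondecreasing, with $\phi(0)=0$ and $\phi(1)=1$, and is interpolated linearly between integers. Erasing loops never raises the cost, so walks may be used in place of paths.

We write $E^*$ for the minimum cost and $f_{\rm idle}$ for the fraction of nodes with $I_v=0$. When $M\sim\alpha N/\log N$ we put $\rho=\alpha/\log b$, which is the mean load under shortest-path routing. Unmarked logarithms are natural, and "whp" means with probability tending to one.

## Methods

### Theoretical Approach

There are $N^{2M}$ equally likely lists of terminals, and a routing determines its list. Any class of routings with far fewer members therefore fails on almost every instance. All our lower bounds come from this count.

For concave costs, savings require heavily loaded nodes. Such nodes are few, so they span nearly a forest. In a forest a path first merges with others and then branches away, and half of its steps suffice to describe it. This factor of two competes with the economy of scale.

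For $\phi(I)=I^\gamma$ with $\gamma>1$, we forget the terminals and count gases of long non-backtracking polymers, as in cavity calculations for circuits [11]. At a node, let $n_{aa'}$ polymers pass between edges $a<a'$. Let $k_a$ be the number using edge $a$, and let $|n|$ be the total. Define
$$f(\beta)=\log\sup_{\sum_k m_k^2=1}\ \sum_{(n_{aa'})}\frac{e^{-\beta|n|^\gamma}}{\prod_{a<a'}n_{aa'}!}\prod_{a=1}^d\sqrt{k_a!}\;m_{k_a},\qquad u(\alpha)=\sup_{\beta>0}\frac{\alpha-f(\beta)}{\beta}.\tag{1}$$
Informally, $u(\alpha)$ is the least energy density at which the gas has entropy $\log N$ per pair.

### Optimization algorithms

Two routings suffice for concave costs. *Shortest-path routing* treats each pair separately. *Hub routing* sends every pair along one breadth-first tree with an arbitrary root.

For convex costs, each route follows pieces of a hidden random gas. It stops once it has revealed almost $\log N$ units of information, as in Tunstall coding [14]. After a short random continuation its endpoint is nearly uniform, so it can be coupled to the required destination without changing the law of the gas. For quadratic cost a suitable gas is a monomer-dimer model, and the necessary probabilities can be estimated in polynomial time.

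## Results

Complete proofs are in the *SI Appendix* below.

### Microscopic Solution: Optimal Routes

For concave $\phi$, let $\psi(x)=\phi(x)/x$ and define
$$E_{\rm sp}=M\log_bN,\qquad E_{\rm hub}=2M\Big(\log_b\frac NM+\int_0^{\log_bM}\psi(b^x)\,dx\Big),\qquad E_0=\min(E_{\rm sp},E_{\rm hub}).$$

**Theorem 1.** *Let $2\le M=O(N/\log N)$, and let $\phi$ be concave, possibly depending on $N$. Assume that $E_0=o(N)$, or that $\phi(K)\to K$ for every fixed $K$. Then $E^*/E_0\to1$ in probability. Cost $(1+o(1))E_0$ is attained whp by shortest-path routing if $E_{\rm sp}\le E_{\rm hub}$, and by hub routing otherwise.*

The assumption holds for every concave $\phi$ when $M=o(N/\log N)$. By passing to subsequences, the theorem also covers $\phi(I)=I^\gamma$ for every sequence $\gamma=\gamma_N\in[0,1]$. For fixed $\gamma<1$ it gives
$$E^*\sim M\min\{\log_bN,\ 2\log_b(N/M)\}.$$
This value does not depend on $\gamma$, and the hub takes over at $M=\sqrt N$. The case $\gamma=0$ is the minimum Steiner forest.

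**Theorem 2.** *Let $M\sim\alpha N/\log N$ and $\phi(I)=I^\gamma$, with $\alpha>0$ and $\gamma>1$ fixed.*

1. *Whp $E^*\ge(u(\alpha)-o(1))N$. If $f$ is differentiable at a maximizing $\beta$ in (1), then $E^*/N\to u(\alpha)$ in probability.*
2. *If $\gamma=2$, then $E^*/N\to u(\alpha)$ in probability for every $\alpha$. For each $\varepsilon>0$, a randomized algorithm with running time $N^{C(d,\alpha,\varepsilon)}$ achieves cost at most $(u(\alpha)+\varepsilon)N$ with probability at least $1-\varepsilon$ for large $N$. It knows $G$ and $M$, and fixes each route before seeing the next pair.*

### Macroscopic Behavior in Routing

Let $\theta_c=1.5936\ldots$ be the positive root of $2(1-e^{-\theta})=\theta$.

**Theorem 3.** *Let $M\sim\alpha N/\log N$ and $\phi(I)=I^\gamma$, where $\gamma=1-\theta/\log N$ and $\alpha,\theta>0$ are fixed. Then*
$$E^*/N\to\rho\min\{1,\ 2(1-e^{-\theta})/\theta\}$$
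*in probability. Whp every optimal routing satisfies the following.*

- *If $\theta<\theta_c$, then $L\sim\log_bN$ and $f_{\rm idle}\to e^{-\rho}$.*
- *If $\theta>\theta_c$, then $L\sim2\log_bN$, $f_{\rm idle}\to1$, and some node carries $M^{1-o(1)}$ paths.*

**Theorem 4.** *Let $M\sim\alpha N/\log N$ and $\phi(I)=I^2$. Then $u(\alpha)<\rho+\rho^2$, whereas whp every shortest-path routing costs at least $(\rho+\rho^2-o(1))N$. There is $c(\alpha)>0$ such that whp every optimal routing satisfies*
$$1+c(\alpha)\le\frac{L}{\log_bN}\le\min\Big\{1+\rho,\ \sqrt{1+1/\rho}\Big\}.$$

The relative detour is thus positive at every traffic level, and it vanishes both as $\alpha\to0$ and as $\alpha\to\infty$.

## Discussion

At the scale $M\sim\alpha N/\log N$, attraction and repulsion behave very differently. Quadratic repulsion has an extensive limit with the features found in [1]. Under any fixed concave power, the traffic collapses onto $o(N)$ nodes, however large $\alpha$ is. The error terms decay slowly, so small networks may look different.

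We have not proved the differentiability condition for $\gamma\ne2$. The algorithm for quadratic cost is centralized, and its exponent is too large for practical use. Our results say nothing about the convergence of the message-passing algorithm of [1], but they give the value against which it can be measured.

## SI Appendix

### S1. Properties of the network

We use the pairing model, which gives a simple graph with probability bounded away from zero [17]. Constants $C,c>0$ may depend on $d$ and on parameters already fixed. Let $Q$ be the transition matrix of the non-backtracking walk on the $dN$ directed edges, and let $\Pi$ be the projection onto constants. Whp the following hold.

**(G1)** All nontrivial adjacency eigenvalues have modulus at most $2\sqrt b+o(1)$ [18]. Hence $\|Q^t-\Pi\|_{p\to p}\le Ce^{-ct}$ for $1<p<\infty$. For $p=2$ this holds because $Q$ is unitarily block diagonal, with blocks of size at most two and nontrivial eigenvalues bounded away from the unit circle [19]. Interpolation gives the other $p$.

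**(G2)** Every set of $s<N$ nodes spans at most $(1+\eta(s))s$ edges, where $\eta(s)=C/\log(N/s)$. Indeed, the expected number of $s$-sets spanning at least $s+k$ edges is at most $\binom Ns2^{ds}(s/N)^{s+k}$. For $k=\lfloor\eta(s)s\rfloor+1$ this is at most $(2^de^{1-C/2})^s\sqrt{s/N}$, which sums to $o(1)$ for large $C$.

**(G3)** For each fixed $\ell$, only $o(N)$ nodes lie on cycles of length at most $\ell$ [17].

**Lemma 1.** *Let $A$ be a set of edges on at most $s<N$ nodes, with nonnegative weights. Some edges can be oriented, with all out-degrees at most one, so that the unoriented edges make up at most a fraction $\eta(s)$ of $A$, both in number and in weight.*

*Proof.* The orientable edge sets are those in which each component has at most one cycle. They form the bicircular matroid. Choose a basis greedily by decreasing weight, and let $A_t$ consist of the edges of weight at least $t$. The number of rejected edges in $A_t$ equals the number of edges minus the number of nodes in its non-tree components. By (G2) this is at most $\eta(s)|A_t|$. Take $t=0$ for the first claim, and integrate over $t$ for the second. ∎

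Call a step *up* if it follows the orientation and *down* if it opposes it. An up step is determined by its initial node, and a down step by its final node. In a non-backtracking walk, an up step never directly follows a down step.

### S2. Concave costs: proof of Theorem 1

Put $X=\log_b(N/M)\to\infty$, $Y=\log_bM$ and $\kappa=Y^{-1}\int_0^Y\psi(b^x)\,dx\le1$. Then
$$E_{\rm sp}=M(X+Y),\qquad E_{\rm hub}=2M(X+\kappa Y),\qquad E_0\ge M(X+\kappa Y)\ge\kappa E_{\rm sp}.\tag{2}$$

#### S2.1 The two routings

Let $n_r$ be the size of the ball of radius $r$ about any node. Summing degrees in the ball and using (G2) gives
$$dn_r\le(1+\eta(n_{r+1}))(n_r+n_{r+1}).$$
So for each $\varepsilon$ there is $\delta$ such that $n_{r+1}\ge b^{1-\varepsilon}n_r$ while $n_r\le\delta N$. Beyond this point $N-n_r$ decays geometrically, by (G1). A uniform node is therefore at mean distance at most $(1+o(1))\log_b(N/n_r)$ from a ball of size $n_r=o(N)$. Since $\phi(I)\le I$, shortest-path routing has expected cost at most $(1+o(1))E_{\rm sp}$.

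For hub routing, let $r_0$ be the first radius about the root with $n_{r_0}\ge M$. The expected cost outside this ball is at most $(2+o(1))MX$. Level $r\le r_0$ has at most $n_r$ nodes and total load at most $2M$, so by concavity it costs at most $2M\psi(2M/n_r)$. The numbers $\log_b(2M/n_r)$ lie in $[-C,Y+1]$ and are at least $1-o(1)$ apart. As $\psi$ is nonincreasing, these levels cost at most $(2+o(1))M\kappa Y+O(M)$ in total.

The better routing thus has expected cost at most $(1+o(1))E_0$. It remains to prove that whp $E^*\ge(1-o(1))E_0$. Markov's inequality then gives the upper bound whp.

#### S2.2 The cost of heavy nodes

Whp only $o(M)$ pairs have a terminal that coincides with another terminal, and we assume this. Fix a routing with $E\le2E_0$. Below we choose a threshold $B_0\to\infty$ with $B_0\le X$. A node is *heavy* if $I_v\ge B_0$ and *light* otherwise. Let $\ell_\nu$ be the number of heavy nodes on path $\nu$, and put
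$$r_\nu=\min(\ell_\nu/2,Y),\qquad S=\sum_\nu r_\nu .$$

**Lemma 2.** $\ \sum_{v\text{ heavy}}(\phi(I_v)-1)\ge2\kappa S-o(E_0)$.

*Proof.* As in [10], write $\phi(I)=\sum_{B=1}^M\mu_B\min(I,B)$ on $[0,M]$, where $\mu$ is a probability vector. Integration gives $\sum_B\mu_B\log_bB=\kappa Y+O(1)$.

Fix $B\ge B_0$ and let $W=\{v:I_v\ge B\}$. The sum $\sum_{v\text{ heavy}}\min(I_v,B)$ equals $B|W|$ plus the number of visits to heavy nodes outside $W$. A path that misses $W$ contributes $\ell_\nu$.

Now take a path that meets $W$ and has unshared terminals. From each end, count the $j\ge0$ consecutive heavy nodes just before its first node in $W$. The two stretches are disjoint. Each begins within distance $j$ of $W$, either at a terminal or on arrival from a light neighbor. At most $CB_0b^j|W|$ path ends therefore have a given value $j$. With $y=\log_b(B/B_0)-C'$ and $C'$ large,
$$\sum_{\rm ends}(y-j)_+\le CB_0b^y|W|\le B|W|.$$
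So the term $B|W|$ suffices to raise the contribution of each end to $y$.

Since $\min(\ell_\nu,2\log_bB)\ge2r_\nu(\log_bB)/Y$, we obtain
$$\sum_{v\text{ heavy}}\min(I_v,B)\ge\Big(\frac{2S}{Y}-o(M)\Big)\log_bB-CM\log B_0 .$$
This also holds for $B<B_0$, where the right side is negative. On heavy nodes, $\min(I_v,B)-1$ is nonnegative, and for $B\ge B_0$ it is at least $(1-1/B_0)\min(I_v,B)$. Average over $\mu$ and use (2). ∎

#### S2.3 Counting routings

Passing to subsequences, we may assume one of two cases:

- (a) $E_0=o(N)$;
- (b) $E_0=\Theta(N)$, and $\phi(K)\to K$ for each $K$.

In both cases there will be $o(N)$ heavy nodes.

Call path $\nu$ *short* if $\ell_\nu<2Y$. Apply Lemma 1 to the used edges between heavy nodes, weighted by the number of short paths using them. Short paths then make $o(MY)$ steps along unoriented heavy edges. Reversing a path exchanges up and down steps. We can therefore traverse each short path in a direction with at most $r_\nu$ down steps.

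Call a step *exceptional* if it is the first step of a path, goes from a heavy node to a light one, or uses an unoriented heavy edge. Between exceptional steps there are at most three runs: steps out of light nodes, then up steps, then down steps. Given the types of all steps, an up step is forced, an exceptional step has at most $d$ choices, and any other step has at most $b$.

**Case (a).** Let $H$ be the union of the paths. It has $n\le2E_0$ nodes and $q\le M$ components. Lemma 2 gives
$$E\ge n+2\kappa S-o(E_0).\tag{3}$$
Put $\varepsilon_N=\eta(2E_0)+1/X\to0$ and $B_0=\lceil\varepsilon_N^{-1/2}\rceil$. Call a node of $H$ *special* if it is a terminal or has degree at least three in $H$. By (G2) there are $O(\varepsilon_NE_0)$ special nodes. They cut $H$ into $O(\varepsilon_NE_0)$ segments, and the load is constant on the interior of each segment.

To specify $H$, choose a special root in each component, in at most $\binom Nq\le b^{qX}e^M$ ways. Then process the special nodes in order of discovery. At each one, list its edges in $H$ and trace the new segments. There are at most $n+o(E_0)$ steps, and the segment lengths have $e^{o(E_0)}$ possibilities. The heavy set and the unoriented edges also have $e^{o(E_0)}$ possibilities, and the remaining edges can be oriented by a fixed rule. Altogether there are at most
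$$b^{\,n+qX+o(E_0)}\tag{4}$$
choices. Note also that $n^M\le b^{MY+o(E_0)}$. We now describe the terminals in two ways.

*First description.* Assign to each component the index of one of its pairs, in at most $M^q$ ways. Locate these pairs inside their components, in at most $(n/q)^{2q}=e^{o(E_0)}$ ways. Locate all other terminals anywhere in $H$. With (4), this gives at most $b^{\,n+qX+(2M-q)Y+o(E_0)}$ lists. There are $b^{2M(X+Y)}$ lists in all. A union bound over $n$ and $q$ shows that whp every routing under consideration satisfies
$$\Delta:=M(2X+Y)-qX-n\le(M-q)Y+o(E_0).\tag{5}$$

*Second description.* For a path that is not short, locate both terminals in $H$. For a short path, give its direction, its starting node and its steps. Here steps out of light special nodes are also declared exceptional, so that all other steps out of light nodes are forced by $H$.

An edge of $H$ between a heavy and a light node has a special endpoint and carries fewer than $B_0$ paths. The short paths therefore have $O(B_0\varepsilon_NE_{\rm sp})$ exceptional steps, among $O(B_0E_{\rm sp})$ steps in all. The step types and exceptional choices have
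$$\exp O\big(B_0\varepsilon_N\log(1/\varepsilon_N)E_{\rm sp}\big)=e^{o(E_{\rm sp})}$$
possibilities. This gives at most $b^{\,n+qX+MY+S+o(E_{\rm sp})}$ lists. Hence whp every routing under consideration satisfies
$$S\ge\Delta-o(E_{\rm sp}).\tag{6}$$

By (2), the error in (6) becomes $o(E_0)$ after multiplication by $\kappa$. Combining (3), (5) and (6),
$$\begin{aligned}E&\ge M(2X+Y)-qX-\Delta+2\kappa\Delta_+-o(E_0)\\&\ge M(2X+Y)-qX-(1-2\kappa)_+(M-q)Y-o(E_0).\end{aligned}$$
The main term is affine in $q$. It equals $E_{\rm sp}$ at $q=M$ and is at least $E_0$ at $q=0$. This settles case (a).

**Case (b).** Now $E_{\rm sp}=\Theta(N)$ and $MX=o(N)$. Choose $K_N\to\infty$ with $K_N\le X$ and $\psi(K_N)\to1$. Then
$$\sum_{j\ge0:\ 2^j\le K_N}2^j\,\#\{v:I_v\ge2^j\}\le2\sum_v\min(I_v,K_N)=O(N).$$
So some power of two $B_0\in[\sqrt{K_N},K_N]$ satisfies $B_0\cdot\#\{\text{heavy nodes}\}=o(N)$.

In this case let $n$ be the total load on light nodes. These nodes cost at least $\psi(K_N)n$, so (3) holds again. The short paths have $O(N)$ steps, of which $o(N)$ are exceptional. The heavy set, orientation, step types and exceptional choices thus have $e^{o(N)}$ possibilities.

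Describe each short path by its starting node in $G$ and its steps, and each other path by its terminals. This gives at most $N^Mb^{\,n+S+o(N)}$ lists. Hence whp
$$n+S\ge E_{\rm sp}-o(N).\tag{7}$$
With (3), $E\ge\min(1,2\kappa)E_{\rm sp}-o(N)=E_0-o(N)$. ∎

### S3. The polymer gas

A *gas* $\omega$ consists of *visits* located at nodes, together with *links* between visits at adjacent nodes. Each visit has at most two links, and these run along different edges. A visit with $j$ links has $2-j$ *ends*. Gases are identified up to relabelling the visits at each node. The connected components, called *strands*, are open or closed non-backtracking walks.

Let $J_v$ be the number of visits at $v$, and let $E(\omega)=\sum_vJ_v^\gamma$. If the $J_v$ are bounded, (G3) implies that there are $o(N)$ closed strands. For nonnegative weights $w$ with $w(0)=1$, define
$$Z_{w,h}=\sum_\omega\frac{h^{\#\text{ends}}}{|\mathrm{Aut}\,\omega|}\prod_vw(J_v).$$
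On a multigraph, links are attached to half-edges.

Label the visits at each node. An edge with $k$ links can then be wired in $k!$ ways. So $Z_{w,h}$ is the contraction, along the edges, of one copy per node of the symmetric tensor
$$T_{w,h}(k_1,\dots,k_d)=\sqrt{k_1!\cdots k_d!}\;[z_1^{k_1}\cdots z_d^{k_d}]\sum_J\frac{w(J)}{J!}\big(\sigma_2(z)+h\sigma_1(z)+h^2\big)^J,$$
where $\sigma_j$ is the $j$th elementary symmetric polynomial. Let $\|T\|=\sup_{\|m\|_2=1}|T(m,\dots,m)|$. For $w(J)=e^{-\beta J^\gamma}$ we have $f(\beta)=\log\|T_{w,0}\|$.

The tensor associated with $\sigma_1^j$ has Euclidean norm $\sqrt{d^jj!}$, and $\sigma_2\le\sigma_1^2$ coefficientwise. The $J$th term of $T_{w,h}$ therefore has norm at most
$$w(J)\big(2d(1+h+h^2)\big)^J.\tag{8}$$
Thus $f$ is finite and $f(\beta)\to0$ as $\beta\to\infty$, which gives $u(\alpha)>0$. By dominated convergence, $\|T_{w,h}\|$ is continuous as $h\to0$ and under truncation of $w$.

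Taking $m_k=e^{-y^2/2}y^k/\sqrt{k!}$ with $x=dy^2/2$ gives, for every $x>0$,
$$f(\beta)\ge\log\mathbb E\big[b^Je^{-\beta J^\gamma}\big],\qquad J\sim\mathrm{Poisson}(x).\tag{9}$$
In particular $f(\beta)\to\infty$ as $\beta\to0$, and the supremum defining $u(\alpha)$ is attained.

The next lemma uses multiplicativity of norms to bound a second moment, following [12]. Multiplicativity for nonnegative tensors appears in [13].

**Lemma 3.** *(a) Let $w(J)=e^{-\beta J^\gamma}$ and $q=o(N)$. The expected contribution to $Z_{w,1}$ from gases with all $J_v<q$ and at most $q$ ends is at most $e^{(f(\beta)+o(1))N}$.*

*(b) Let $w$ be fixed, with finite support. Whp $G$ differs in $O(N^{2/3})$ edges from a pairing $G'$ with $Z_{w,0}(G')\ge N^{-C}\|T_{w,0}\|^N$.*

*Proof.* Suppose each index of $T$ takes $q$ values, and let $g$ be a standard Gaussian vector in $\mathbb R^q$. By Wick's formula, the contraction $Z$ over a uniform pairing satisfies
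$$\mathbb EZ=\frac{\mathbb E\,T(g,\dots,g)^N}{(dN-1)!!}=\prod_{j=0}^{dN/2-1}\frac{q+2j}{1+2j}\cdot\mathbb E\,T(m,\dots,m)^N,$$
where $m$ is uniform on the unit sphere. The product lies between $1$ and $\binom{dN+q}{q}$. The expectation in (a) is therefore at most $h^{-q}e^{o(N)}\|T_{w,h}\|^N$ for every fixed $h\in(0,1)$. Letting $h\to0$ proves (a).

For fixed $T=T_{w,0}$ and even $N$, integrating near a maximizer gives $\mathbb EZ\ge N^{-C}\|T\|^N$. Next, $Z^2$ is the contraction of $T\otimes T$. Banach's theorem [20] states that $|T(m^1,\dots,m^d)|\le\|T\|\prod_a\|m^a\|_2$ for symmetric $T$. Since $T\ge0$, a unit vector $m(k,k')$ satisfies
$$|(T\otimes T)(m,\dots,m)|\le\|T\|\sum_kT(k)\prod_a\|m(k_a,\cdot)\|_2\le\|T\|^2 .$$
Hence $\mathbb EZ^2\le N^C(\mathbb EZ)^2$, and the event $Z\ge\mathbb EZ/2$ has probability at least $N^{-C}$.

A function of a pairing that changes by at most one under a switching deviates from its mean by $t$ with probability at most $2e^{-t^2/(dN)}$ [17, Theorem 2.19]. Apply this to the switching distance from the event above. Its mean is $O(\sqrt{N\log N})$, and (b) follows. ∎

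**The lower bound in Theorem 2.** A routing gives a gas with $2M$ ends and loads at most $M$. Each gas arises from at most $2^MM!/|\mathrm{Aut}\,\omega|$ routings. By Lemma 3(a),
$$\mathbb P(E^*\le xN)\le N^{-2M}2^MM!\,e^{(\beta x+f(\beta)+o(1))N}=e^{(\beta x+f(\beta)-\alpha+o(1))N}.$$
If $x<u(\alpha)$, this tends to zero for some $\beta$.

### S4. Steering a gas to given destinations

**Proposition 4.** *Let $G$ satisfy (G1) and (G2), and let $M\sim\alpha N/\log N$. Fix $\varepsilon>0$ and an integer $p\ge2$. There is $\varepsilon_1>0$, and for every $K$ there is $\delta>0$, with the following property.*

*Let $\omega$ be a random gas with all $J_v\le K$. Let $\mathcal G$ be an event of probability $1-o(1)$ on which $\omega$ has at most $\delta N$ strands. Suppose that*
$$\mathbb P(\omega=\omega_0,\ \mathcal G)\le e^{-(1-\varepsilon_1)\alpha N}\quad\text{for every }\omega_0.\tag{10}$$
*Then there is an online routing, coupled with $\omega$, such that $\sum_v(I_v-J_v)_+^p\le\varepsilon N$ with probability at least $1-\varepsilon$ for large $N$.*

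*Proof.* Given $\varepsilon_1$ and $K$, we choose a small $\zeta$, then a large integer $R$, then a small $\delta$.

We first ignore the destinations and take $\omega$ independent of the sources. In round $\nu$ a walker starts at $s_\nu$ and alternates between two modes.

- **Search.** Take uniform non-backtracking steps, at least one, until reaching a node with an *available* visit. This is an unused visit with no link along the edge of arrival.
- **Ride.** Choose an available visit and one of its two directions uniformly. Follow the strand, marking visits as used. Stop after $R$ visits, or earlier if the next visit is missing or already used.

The resulting walk is non-backtracking. The *record* lists the walks, with searches and rides marked. For use in S5, it may also contain *notes* about hidden information. Each step may carry one note from a bounded alphabet, provided the number of notes is always at most a constant times the number of search steps.

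A round ends as soon as its walk so far has conditional probability at most $N^{-1+2\varepsilon_1}$, given $s_\nu$ and the record of earlier rounds.

Any $R$ consecutive steps include a search step. Hence, given any initial part of the walk,
$$\text{a prescribed continuation of }jR\text{ steps has probability at most }2^{-j}.\tag{11}$$
A round therefore has at most $\Lambda=R\lceil\log_2N\rceil$ steps. Given the earlier record and the source, the number of possible walks and their prefixes is at most
$$C\Lambda N^{1-2\varepsilon_1}.\tag{12}$$

*Step 1: reaching the destination.* Fix the earlier record and the source. By (12), the possible walks cover at most $N^{1-2\varepsilon_1+o(1)}$ nodes. Apply Lemma 1, weighting each edge by its expected number of traversals. Here $\eta=O(1/\log N)$, so the expected number of unoriented steps is $O(1)$.

With probability $1-o(1)$ there are at most $\log\log N$ unoriented steps. By (11), with probability $1-o(1)$ there is also no run of $2R\log_2\log N$ up steps. A walk with both properties has only $O((\log\log N)^2)$ steps that are not down steps. Down steps are forced when the walk is read backwards, so at most $N^{o(1)}$ such walks end at any one node.

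Thus, apart from mass $o(1)$, the endpoint has all its point probabilities at most $N^{-1+3\varepsilon_1}$. Append a *tail*, an independent non-backtracking walk of $\lceil C\varepsilon_1\log N\rceil$ steps, where $C=C(d)$. By (G1) and Cauchy–Schwarz, the end of the tail is within $o(1)$ of uniform in total variation.

Couple the end of the tail maximally with $t_\nu$. On seeing $t_\nu$, draw the round's record and tail from their conditional law under this coupling. After averaging over $t_\nu$ their law is unchanged, so $\omega$ can be drawn at the very end, given the full record. Whp the coupling fails for only $o(M)$ pairs. These pairs are handled in Step 5.

*Step 2: there are few rides.* In this step and the next, condition on the hidden gas and on $\mathcal G$. Call a ride *full* if it uses $R$ visits or is cut off by the end of a round. There are at most $F=KN/R+M$ full rides. The unused parts of strands form intervals or intact closed strands. Only full rides can increase their number, so at most $F+\delta N$ ever arise.

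A ride heads towards the longer side of its interval with conditional probability at least $1/2$. If such a ride is not full, it at least halves an interval of fewer than $2R$ visits. A non-full ride on an intact closed strand uses it up. Therefore
$$\mathbb E[\#\text{rides}]\le2F+2(F+\delta N)(2+\log_2R).\tag{13}$$
This is an arbitrarily small multiple of $N$ for suitable $R$ and $\delta$.

*Step 3: searches add little load.* Let $\tau$ be the first time at which fewer than $\zeta N$ visits are unused. Let $U$ be the set of directed edges leading to an available visit. This set shrinks with time. Since $d\ge3$, it has at least $\zeta N/K$ elements before $\tau$.

Let $Q_U$ be $Q$ with the columns in $U$ set to zero. Entrywise $Q_U^t\le Q^t\mathbf 1_{U^c}$, so
$$\|Q_U^t\|_{2\to2}\le\sqrt{1-\zeta/(dK)}+Ce^{-ct}.$$
Submultiplicativity and interpolation give $\|Q_U^t\|_{p\to p}\le Ce^{-ct}$, and likewise for the transpose. These constants depend on $\zeta$ and $K$, but not on $R$ or $\delta$.

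Consider the searches begun before $\tau$, and let $D_v$ count their arrivals at $v$. Let the row vector $\xi$ count their initial directed edges, using a uniform incoming edge at a source. Let $U_*$ be the value of $U$ at the last of these searches.

Since $U\supseteq U_*$ throughout, their conditional expected edge loads sum to at most $\xi\sum_{t\ge0}Q_{U_*}^tQ$. This vector has $p$-norm at most $C\|\xi\|_p$. Their conditional probabilities of lasting more than $t$ steps sum to at most $\xi Q_{U_*}^t\mathbf 1\le Ce^{-ct}\sqrt N\|\xi\|_2$.

For nonnegative adapted variables $A_j$, the Burkholder–Rosenthal inequality [21] states that
$$\mathbb E\Big(\sum_jA_j\Big)^p\le C_p\,\mathbb E\Big[\Big(\sum_j\mathbb E(A_j\mid\mathcal F_{j-1})\Big)^p+\sum_jA_j^p\Big].\tag{14}$$
Apply it at each node and sum over nodes. For a single search, the sum of the $p$th powers of its loads is at most the $p$th power of its length. This gives
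$$\mathbb E\|D\|_p^p\le C\,\mathbb E\big(\|\xi\|_p^p+\sqrt N\|\xi\|_2\big).$$

At most $K$ rides end at any node, and the sources are independent and uniform. Hence $\mathbb E\|\xi\|_p^p\le C(\mathbb E[\#\text{rides}]+M)$. By (13), we can make $\mathbb E\|D\|_p^p\le\varepsilon_2N$ for any prescribed $\varepsilon_2>0$.

*Step 4: the gas does not run out.* The probability of more than $\zeta N$ search steps before $\tau$ is at most $\varepsilon_2/\zeta+o(1)$. Suppose instead that $\tau$ occurs within the $M$ rounds, after at most $\zeta N$ search steps. Fix the sources and count the possible gases. Write $g(\zeta)$ for quantities that tend to zero with $\zeta$ at fixed $K$, independently of $R$.

There are at most $(K+\zeta)N$ steps, so the marks and notes have at most $e^{g(\zeta)N}$ possibilities. Given these, (12) bounds the number of sequences of walks by $e^{((1-2\varepsilon_1)\alpha+o(1))N}$. This determines all rides.

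To recover $\omega$, it remains to place fewer than $\zeta N$ unused visits, and to give the links at these visits and at the ends of rides. There are at most $e^{g(\zeta)N}$ ways to do so.

Choose $\zeta$ so that the two terms $g(\zeta)$ sum to less than $\varepsilon_1\alpha$. By (10), this event has probability $o(1)$. So $\tau$ occurs with probability at most $\varepsilon_2/\zeta+o(1)$.

*Step 5: tails and failed pairs.* Run $M$ independent non-backtracking walks of $k=O(\log N)$ steps from a multiset $\xi'$ of nodes. By (G1), their mean load has $p$-norm at most $C\|\xi'\|_p+CkMN^{1/p-1}$. The expected number of visits of one walk to any node is bounded, uniformly in its starting edge. By the Markov property, the $p$th moment of this number is at most a constant times its mean. So (14) bounds the total load $D'$ by
$$\mathbb E\|D'\|_p^p\le C(d,p)\big(\|\xi'\|_p^p+kM+N(kM/N)^p\big).\tag{15}$$

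If $\tau$ does not occur, the starting points of the tails satisfy $\|\xi'\|_p\le KM^{1/p}+\|D\|_p$. By (15), the tails then contribute at most $C(d,p,\alpha)(\varepsilon_1+\varepsilon_2+o(1))N$ in expectation.

For a failed pair, use a non-backtracking walk of $C\log N$ steps from $s_\nu$, conditioned to end at $t_\nu$. Suppose such walks are drawn for all $M$ pairs. For large $C$, their joint law is within $o(1)$ of that of unconditioned walks. By (15), the sum of the $2p$th powers of their loads is $O(N)$ in probability. The walks actually used cover $o(N)$ nodes, so by Cauchy–Schwarz they contribute $o(N)$ to the sum of $p$th powers.

Rides load node $v$ at most $J_v$ times, and the sources contribute $O(M)$ in expectation. Markov's inequality completes the proof, once $\varepsilon_1$ and then $\varepsilon_2$ are small. ∎

### S5. Convex costs: completion of Theorem 2

Take $p\ge\gamma$ in Proposition 4. We have $\|I\|_\gamma\le\|J\|_\gamma+\|(I-J)_+\|_\gamma$. It therefore suffices to construct gases that satisfy its hypotheses and have energy at most $(u+\varepsilon)N$ on $\mathcal G$, where $u=u(\alpha)$. By (1),
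$$f(\beta)+\beta u\ge\alpha\quad\text{for all }\beta>0.\tag{16}$$

#### S5.1 General powers

Let $f$ be differentiable at a maximizing $\beta$. Then (16) is an equality at $\beta$, and $f'(\beta)=-u$. Take $w(J)=e^{-\beta J^\gamma}\mathbf 1_{J\le K}$ in Lemma 3(b), and cut the links on the edges of $G'$ that are absent from $G$. This operation is at most $e^{o(N)}$-to-one on labelled gases. So, for any $\varepsilon'>0$ and large $K$, whp the gases on $G$ with $O(N^{2/3})$ ends contribute at least $e^{(f(\beta)-\varepsilon')N}$ to $Z_{w,1}$.

Fix $\varepsilon''>0$ and apply Lemma 3(a) at $\beta\pm t$, with $t$ small. Whp those among these gases with $|E(\omega)-uN|>\varepsilon''N$ contribute at most $e^{(f(\beta)-t\varepsilon''/2)N}$. Choose $\varepsilon'<t\varepsilon''/2$. Then at least $e^{(\alpha-\varepsilon'-\beta\varepsilon''-o(1))N}$ of the gases have $|E(\omega)-uN|\le\varepsilon''N$. Each has $o(N)$ strands. For small $\varepsilon'$ and $\varepsilon''$, the uniform distribution on them satisfies (10). This proves part 1.

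#### S5.2 Quadratic cost as a monomer-dimer model

Let $\gamma=2$. Choose $\beta_1>0$ with $f(\beta_1)\ge\alpha$, and a large $\beta_2>\beta_1$ depending only on $d$ and $\alpha$. All estimates below are uniform for $\beta\in[\beta_1,\beta_2]$.

By a theorem of Laguerre [22], multiplying the $J$th coefficient of a real-rooted polynomial by $e^{-\beta J^2}$ preserves real-rootedness. Hence
$$\sum_J\binom KJe^{-\beta J^2}(x/K)^J=\prod_{i=1}^K(1+\lambda_ix),\qquad\lambda_i>0.$$
Put $w_K(J)=J!\,\sigma_J(\lambda)\le e^{-\beta J^2}$. By (8), $\log\|T_{w_K,0}\|\to f(\beta)$ as $K\to\infty$.

We use a variant of Tutte's gadget [15]. Replace each node by $K$ *lanes*. A lane has two adjacent *slots*. For every edge $a$ at the node, it also has two adjacent vertices $x_a,y_a$, with $x_a$ joined to both slots. Along each edge $a$ of $G$, join all the vertices $y_a$ at one end to all those at the other end.

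The weight of a matching has a factor $h\le1$ for each unmatched vertex, or *monomer*. It also has a factor $\lambda_i/2$ for each $i$th lane whose slots are not matched to each other. Let $\mathcal Z$ be the total weight, and draw a matching with probability proportional to its weight.

A lane is a visit if both its slots are matched to $x$-vertices. Two visits are linked along $a$ if both use their $x_a$ in this way and their vertices $y_a$ are matched together. This defines a gas $\omega$ with $J_v\le K$.

*Entropy.* Perfect matchings have total weight exactly $Z_{w_K,0}$. For fixed $h$, changing one edge of $G$ changes $\log\mathcal Z$ by $O(1)$. Apply Lemma 3(b) on a fine finite grid of values of $\beta$, noting that $N^{-1}\log Z_{w_K,0}$ is $K^2$-Lipschitz in $\beta$. For any $\varepsilon'\in(0,1/2)$ and large $K$, whp
$$\mathcal Z\ge e^{(f(\beta)-\varepsilon')N}.$$

Also $\mathcal Z\ge1$, and the total weight at $h=1$ is at most $C^N$. Given $\delta'>0$, we can therefore choose $h$ so small that the event $\mathcal G_0$, that there are at most $\delta'N$ monomers, has probability $1-o(1)$.

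Call a node *irregular* if its gadget or a neighboring gadget contains a monomer. At any other node, every visit has two links. There the local matching is determined by the gas, the lanes of its visits and the order of their slots. So ends occur only at irregular nodes, and on $\mathcal G_0$ there are at most $C\delta'N+o(N)$ strands.

Fix a gas. Summing over lanes and slot orders gives at most $\prod_vw_K(J_v)$. Choosing the irregular nodes and their local states costs a further factor of at most $e^{\varepsilon'N}$, if $\delta'$ is small. Thus
$$\mathbb P(\omega=\omega_0,\ \mathcal G_0)\le\exp\big(-\beta E(\omega_0)-f(\beta)N+2\varepsilon'N\big).\tag{17}$$

*Concentration.* We claim that $\operatorname{Var}E(\omega)=O(N)$, and use the disagreement paths of [23]. The symmetric difference of two independent matchings consists of alternating paths and cycles. Given the union of the matchings with multiplicities, these components are swapped between the two matchings independently and fairly.

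Swapping a component $P$ changes the difference of the two energies by $O(|P|)$, and this difference has conditional mean zero. The Efron–Stein inequality gives $\operatorname{Var}E(\omega)\le C\,\mathbb E\sum_P|P|^2$.

Explore a component one edge at a time. Degrees and activities are bounded. So, given the edges found so far, each new vertex is a monomer of the next matching with probability bounded below. Component sizes therefore have exponential tails, and the claim follows.

*Choice of $\beta$.* At most $e^{C(d)(N+E)}$ gases have at most $N$ strands and energy $E$, since a gas is given by the starting nodes, lengths and steps of its strands. For large $\beta_2$, inequality (17) thus makes the mean energy $\bar E(\beta_2)$ less than $uN$.

If $\bar E(\beta_1)\le uN$, take $\beta=\beta_1$. Otherwise, by continuity, take $\beta$ with $\bar E(\beta)=uN+o(N)$. Let
$$\mathcal G=\mathcal G_0\cap\{|E(\omega)-\bar E(\beta)|\le N^{2/3}\}.$$
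In the first case $f(\beta_1)\ge\alpha$, and in the second (16) applies. Either way, (17) implies (10) when $2\varepsilon'<\varepsilon_1\alpha$. This proves that $E^*/N\to u(\alpha)$ for every $\alpha$.

#### S5.3 Running time

Jerrum and Sinclair [16] approximate any monomer-dimer partition function with bounded positive edge activities. Their running time is polynomial in the size, the inverse relative error and the logarithm of the inverse failure probability. In particular we can estimate $\bar E(\beta)$. The $\lambda_i$ are Hölder continuous in $\beta$, so a polynomially fine grid locates a suitable $\beta$.

We now specify the notes. After each search step, and at the end of each ride, *open* the current node and its neighbors by revealing all matching edges that touch their gadgets. Call a lane *named* if it belongs to an opened gadget or has a vertex matched into one. Also note which ridden visits occupy named lanes, as soon as this occurs. These notes meet the conditions in S4, because each opening names a bounded number of lanes.

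The probability of a record is a known factor, arising from the walker's choices, times the probability of the compatible matchings. Fixing the opened gadgets and the ridden links amounts to deleting vertices. All that remains is a sum over assignments of ridden visits to unnamed lanes.

Consider a node with $m$ such visits, and let $P(x)=\prod(1+\lambda_ix)$, the product being over its unnamed lanes. These lanes differ only in their weights. For a fixed assignment, the remaining partition function is therefore symmetric and multi-affine in the weights of the unassigned lanes. It is thus a linear combination of their polynomials $\sigma_j$.

Summing over assignments replaces $\sigma_j$ by $[x^j]P^{(m)}(x)$. By Rolle's theorem,
$$P^{(m)}(x)=c\prod_i(1+\lambda_i'x),$$
with each $\lambda'_i$ between the least and greatest $\lambda_i$. So the sum equals $c$ times a single partition function with the new lane weights. Doing this at every node expresses the probability of any record through a ratio of two monomer-dimer partition functions.

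A round has $O(\log N)$ steps, and hence polynomially many possible records. Enumerate them, estimate their probabilities to relative error $N^{-3}$, and compute the coupling of Step 1.

There are $e^{O(N)}$ records in all. With failure probability $e^{-N^2}$ per estimate, we may fix the estimator's random bits so that all estimates are accurate. Using the estimates in the stopping rule changes only constants in S4. Using them for sampling changes the law of the whole process by $o(1)$. This proves part 2. ∎

### S6. Macroscopic consequences

**Lemma 5.** *Let $M\sim\alpha N/\log N$. For all $K$ and $\varepsilon>0$ there is $\delta>0$ such that the following holds whp. In every routing with $L\le(1+\delta)\log_bN$, and for each $j\le K$, the fraction of nodes with load $j$ is within $\varepsilon$ of $e^{-\rho}\rho^j/j!$.*

*Proof.* Add the paths in order, and let $p_j$ be the current fraction of nodes with load $j$. Call a path *biased* if, for some $j\le K$, the fraction of its nodes with current load $j$ differs from $p_j$ by more than $\varepsilon'$.

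The expander Chernoff bound [24] gives exponentially small deviation probabilities for a stationary walk whose doubly stochastic transition matrix has norm at most $1/2$ on mean-zero vectors. By (G1), it applies to $Q^r$ for a fixed $r$, and we use it in each residue class of times modulo $r$. Given the earlier paths, at most $CNb^\ell e^{-c\ell}$ paths with $\ell$ nodes are therefore biased.

Among routings with $L\le(1+\delta)\log_bN$, at most $N^{(2+\delta)M}e^{-c\varepsilon'N+o(N)}$ have biased paths of total length at least $\varepsilon'N$. For small $\delta$ this is $o(N^{2M})$, so whp none of them serves the given terminals.

Whp all but $o(M)$ pairs are at distance at least $(1-o(1))\log_bN$. The total length is then $(\rho+O(\delta))N$, and every path has length $O(\delta N)$. An unbiased path with $\ell$ nodes changes $p_j$ by $(\ell/N)(p_{j-1}-p_j+O(\varepsilon'))$, where $p_{-1}=0$. This is an Euler scheme for $p_j'=p_{j-1}-p_j$, with total error $O(\varepsilon'+\delta)$. The solution at time $\rho$ is the Poisson law. ∎

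**Proof of Theorem 3.** Here $E_{\rm sp}\sim\rho N$ and $\kappa\to\int_0^1e^{-\theta x}dx$, so Theorem 1 gives the cost. The limit of $2\kappa$ exceeds one exactly when $\theta<\theta_c$.

For small fixed $t$ of either sign, the cost $(\phi(I)-tI)/(1-t)$ is concave and nondecreasing on $[0,M]$. Applying Theorem 1 to it shows that whp every routing satisfies
$$E-tML\ge\min(1-t,\ 2\kappa-2t)\,E_{\rm sp}-o(N).$$
Using both signs of $t$, an optimal routing has $L\sim\log_bN$ if $\theta<\theta_c$, and $L\sim2\log_bN$ if $\theta>\theta_c$. In the first case Lemma 5 gives $f_{\rm idle}\to e^{-\rho}$.

In the second case, (3) and (7) give
$$E\ge(1-2\kappa)n+2\kappa E_{\rm sp}-o(N).$$
The light load $n$ of an optimal routing is therefore $o(N)$. There are also only $o(N)$ heavy nodes, so $f_{\rm idle}\to1$.

Finally, suppose all loads were at most $N^{1-\varepsilon}$. The cost would be unchanged if $\phi$ were continued linearly beyond this point. That continuation strictly increases the limit of $\kappa$, which contradicts Theorem 1. ∎

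**Proof of Theorem 4.** By (9) and the Gibbs variational inequality, any law $\pi$ with mean $x$ satisfies
$$f(\beta)\ge x\log b-D_{\rm KL}(\pi\,\|\,\mathrm{Poisson}(x))-\beta\,\mathbb E_\pi J^2 .$$
Obtain $\pi$ from $\mathrm{Poisson}(x)$ by moving mass $t$ from each of $0$ and $2$ to $1$. Its second moment is $x+x^2-2t$, and the divergence is $O(t^2)$. For a suitable $x=\rho+O(t^2)$, the first two terms on the right sum to at least $\alpha$. Hence, for small $t$,
$$u(\alpha)\le\rho+\rho^2-2t+O(t^2)<\rho+\rho^2 .$$

By Lemma 5, for every $\varepsilon$ there is $\delta$ such that whp all routings with $L\le(1+\delta)\log_bN$ cost at least $(\rho+\rho^2-\varepsilon)N$. By S2.1 and the distance bound in the proof of Lemma 5, whp these include all shortest-path routings. For small $\varepsilon$ they include no optimal routing, which gives the lower bound on $L$.

For the upper bound, $\sum_vI_v\le\sum_vI_v^2$ and Cauchy–Schwarz give $ML/N\le\min(E/N,\sqrt{E/N})$. Whp an optimal routing has $E/N$ below $\rho+\rho^2$ by a fixed margin. Dividing by $M\log_bN/N\to\rho$ completes the proof. ∎
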